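\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Optimal Orbit Dictionaries and\\ a Spencer Theorem for Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orbit dictionary collects the iterates $W^mx_j$ of $N$ anchors in $\R^d$ under a wrapped weighted shift $W$. We determine how incoherent it can be made by choosing the signs of the weights. For any $N\le d$ anchors with a bounded coordinate moment of some order above four, there is a signed shift under which atoms at different depths have correlation $O(\sqrt{\log(2N)/d})$. For two or more random anchors this order is optimal, and signs chosen independently of the data cannot do better than order $\sqrt{(\log d)/d}$. The upper bound follows from our main theorem, which extends Spencer's six-deviations theorem from linear to quadratic forms: for any $M\ge d$ contractions $A_a$ on $\R^d$, some $v\in\{\pm1\}^d$ satisfies
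\[
\max_a|v^\top A_av-\tr A_a|=O\bigl(\sqrt{d\log(2M/d)}\bigr).
\]
The theorem extends to normalized Schatten $q$-norms for every $q>2$. It fails for $q=2$, and it fails if linear forms must be balanced as well. The proof is constructive. It starts from random signs and repairs them by resampling a few coordinates with a prescribed covariance.
\end{abstract}

\section{Introduction}

A dictionary generated by one operator has far fewer parameters than atoms, so it is not clear that it can have good geometry. This issue underlies the orbit framework of Puig \cite{Puig}. There, a few anchors $x_1,\dots,x_N\in\R^d$ are propagated by a wrapped weighted backward shift $W$, and the vectors $W^mx_j$ support both interpolation and sparse realization. Puig proves that the linear independence needed for interpolation is generic in the weights whenever it is feasible. Stable interpolation and sparse recovery, however, depend on the angles between orbit vectors. How large can these angles be made for given data, and does fitting the weights to the data provably help?

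For shifts with weights $\pm1$ we answer both questions up to constant factors. The best correlation between different depths has order $\sqrt{\log(2N)/d}$. This order is attainable for all sufficiently spread anchors, and cannot be improved for typical ones. For a bounded number of anchors it is $d^{-1/2}$, the order of the Welch bound. A shift that ignores the data typically loses a factor $\sqrt{\log d}$ in that regime.

The correlations are quadratic forms in the cumulative products of the weights. Since the anchors are arbitrary, these forms have no arithmetic structure to exploit. Our main contribution is a balancing theorem that needs none. In its simplest case it reads
\[
\|A_1\|_{\rm op},\dots,\|A_d\|_{\rm op}\le1
\quad\Longrightarrow\quad
\min_{v\in\{\pm1\}^d}\max_{a\le d}|v^\top A_av-\tr A_a|\le C\sqrt d .
\]
Random signs give $\sqrt{d\log d}$. Spencer's theorem \cite{Spencer} is the case in which all the matrices are supported on one perfect matching of the coordinates.

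The standard proofs of Spencer's theorem fix some of the signs and then recurse. Here, fixing signs creates linear terms, and we show that the theorem is false for mixtures of linear and quadratic forms. We use a different mechanism, which we call \emph{covariance repair}. For random signs, the errors of all the forms are accounted for, up to $O(\sqrt d)$ each, by a single matrix of small operator norm. Such a matrix can be cancelled in expectation by resampling a small fraction of the signs with weak correlations. The resampling creates a new and smaller error of the same kind, so the process can be repeated.

Section~\ref{sec:theory} states the main results and describes the construction. Section~\ref{sec:sharp} gives the lower bounds. Complete proofs are in Appendix~\ref{app}.

\section{Relation to prior work}

Wrapped weighted shifts, blockwise orbit interpolation and the realization procedure CCDS come from \cite{Puig}. In that paper the weights are fixed or fitted numerically, and the norm of a block interpolant is bounded in terms of the least singular value of its orbit matrix. Coherence controls that singular value. It also controls exact recovery by orthogonal matching pursuit (OMP) \cite{Tropp}, which is a minimal-deviation case of CCDS. Welch \cite{Welch} gave the basic lower bound on coherence.

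For one constant anchor and the shift without wrapping, our question is the peak sidelobe problem for binary sequences, which goes back to Moon and Moser \cite{MM}. Schmidt \cite{Schmidt} showed that a random sequence of length $d$ has peak sidelobe level $(\sqrt2+o(1))\sqrt{d\log d}$. The bound $O(\sqrt d)$ for the best sequence was obtained recently in \cite{PSL}. This is the closest earlier result that we know. It is one instance of Theorem~\ref{thm:main}, and we claim no novelty for that instance.

Spencer \cite{Spencer} and Gluskin \cite{Gluskin} removed the logarithm for arbitrary linear forms, and \cite{Bansal,LM} made this algorithmic. The matrix Spencer problem, treated recently in \cite{AS,Kathuria}, is a different extension. Its signs multiply the matrices, so the objective remains convex in the signs. Barvinok and Rudelson \cite{BR} solve the equations $x^\top A_ax=\tr A_a$ exactly over the reals, under a smallness condition on the span of the matrices. For sign vectors and arbitrary contractions, the best previous bound known to us is the union bound from the Hanson--Wright inequality \cite{RV}.

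Several of our ingredients are classical. Entropy bounds for convex hulls are due to Maurey and Carl \cite{Carl}, and they were applied to suprema of chaoses in \cite{KMR}. The last link of our chain uses Bellec's localized form of Maurey's argument \cite{Bellec}. Adjusting a Gaussian covariance so that a nonlinear image has prescribed correlations is Krivine's device \cite{Krivine}. Correction in stages of decreasing size appears, for random linear constraints, in the work of Kim and Roche \cite{KR}. The new steps are Proposition~\ref{prop:chaos} and its use to correct errors through a covariance.

\section{Our Balancing Theory for Orbit Dictionaries}
\label{sec:theory}

We first state the balancing theorem and derive the optimal shift from it. We then describe the mechanism that proves it.

\paragraph{Standing notation.}
Let $d\ge2$. We write $|x|_r$ for the $\ell_r$ norm of a vector and $\|A\|_q$ for the $\ell_q$ norm of the singular values of a real matrix. Thus $\|A\|_1$, $\|A\|_2$ and $\|A\|_\infty$ are the nuclear, Frobenius and operator norms. We put $\langle A,B\rangle=\tr(A^\top B)$. The symbols $g,g'$ denote independent standard Gaussian vectors in $\R^d$. Positive constants $C,c$ may change from line to line, and depend only on the exponent $q$ or $r$ in use.

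\subsection{Balancing quadratic forms}

\begin{theorem}[Quadratic Spencer theorem]
\label{thm:main}
Let $2<q\le\infty$ and $M\ge d$, and let $A_1,\dots,A_M\in\R^{d\times d}$ satisfy $\|A_a\|_q\le d^{1/q}$. Fix $0<\delta\le1$ and put
\[
L:=\log\frac{2M}{\delta d}.
\]
Then there is $v\in\{\pm1\}^d$ such that
\begin{equation}
\label{eq:main}
\max_{a\le M}|v^\top A_av-\tr A_a|\le C_q\bigl(\sqrt{dL}+d^{1/q}L\bigr).
\end{equation}
Moreover, at least half of all sign vectors differ from such a $v$ in at most $\delta d$ coordinates.
\end{theorem}

The proof is outlined in Subsections~\ref{sub:mechanism} and~\ref{sub:practice} and completed in Subsection~\ref{app:main}. For contractions, take $q=\infty$ and $\delta=1$. The left side of \eqref{eq:main} is at most $2d$, so the bound simplifies to $C\sqrt{d\log(2M/d)}$.

\begin{remark}[Special cases]
\label{rem:cases}
For $b\in[-1,1]^n$, the matrix $\sum_pb_pe_pe_{n+p}^\top$ is a traceless contraction on $\R^{2n}$. Its quadratic form is linear in the signs $v_pv_{n+p}$, and we recover Spencer's theorem. Taking permutation matrices, every finite group $G$ has a function $v:G\to\{\pm1\}$ with $|\sum_{y}v(y)v(xy)|\le C\sqrt{|G|}$ for all $x\ne1$. Taking adjacency matrices, any $d$ matchings on $d$ vertices admit one cut that contains half the edges of each, up to $O(\sqrt d)$.
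\end{remark}

\subsection{The optimal shift}

Let $x_1,\dots,x_N\in\R^d$ be unit vectors, called anchors. Their coordinates are indexed modulo $d$.

\begin{definition}[Signed shifts and orbit coherence]
The wrapped weighted backward shift with weights $w_p\ne0$ is given by $We_p=w_pe_{p-1}$. We call it \emph{signed} if every $w_p$ is $\pm1$, which holds exactly when $W$ is an isometry. The \emph{orbit coherence} of a signed shift is
\[
\mu(W):=\max_{1\le i,j\le N}\ \max_{1\le m\le d-1}|\langle W^mx_i,x_j\rangle| .
\]
\end{definition}

Thus $\mu(W)$ is the largest correlation between two orbit vectors at different depths in $\{0,\dots,d-1\}$. Correlations at equal depths are those of the anchors, and no isometry changes them. Multiplying $W$ by a positive scalar preserves all angles. Our results therefore also apply in the vanishing-cycle regime $|\prod_pw_p|<1$ of \cite{Puig}.

Some spread of the anchors is necessary, since two distinct coordinate vectors give $\mu(W)=1$ for every signed shift. We measure it by
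\[
\kappa_r:=\max_j d^{1/2-1/r}|x_j|_r .
\]
This equals $1$ for anchors with entries $\pm d^{-1/2}$.

\begin{theorem}[Incoherent orbits for arbitrary anchors]
\label{thm:orbit}
Let $4<r\le\infty$ and $\log(2N)\le d^{1-4/r}$. For any unit anchors there is a signed wrapped shift $W$ with
\[
\mu(W)\le C_r\,\kappa_r^2\sqrt{\frac{\log(2N)}{d}} .
\]
\end{theorem}

\begin{proof}
Let $S$ be the shift with all weights equal to $1$. For $v\in\{\pm1\}^d$, the matrix $W=\diag(v)S\diag(v)$ is the signed shift with weights $v_pv_{p-1}$, and
\[
\langle W^mx_i,x_j\rangle=v^\top A_{ijm}v,
\qquad A_{ijm}:=\diag(x_j)S^m\diag(x_i).
\]
For $1\le m\le d-1$ the matrix $A_{ijm}$ has zero trace. Its singular values are the numbers $|x_j(p-m)x_i(p)|$. With $q=r/2$, the Cauchy--Schwarz inequality gives
\[
\|A_{ijm}\|_q\le|x_i|_r|x_j|_r\le\kappa_r^2d^{1/q-1}.
\]
Apply Theorem~\ref{thm:main} with $\delta=1$ to the matrices $d\kappa_r^{-2}A_{ijm}$, adding zero matrices so that $M=N^2d$. Then $L\le2\log(2N)\le2d^{1-2/q}$, so $d^{1/q}L\le\sqrt{2dL}$. Multiplying \eqref{eq:main} by $\kappa_r^2/d$ gives the claim.
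\end{proof}

\begin{corollary}[Interpolation and sparse realization]
Let $W$ be a signed shift, and put $\mu=\mu(W)$ and $\bar\mu=\max\{\mu,\max_{i\ne j}|\langle x_i,x_j\rangle|\}$.

\emph{(i)} Suppose $(s-1)\mu\le1/2$. Let $Z$ have as columns $s$ orbit vectors at distinct depths in $\{0,\dots,d-1\}$; the anchors may be repeated. For any matrix $Y$ with $s$ columns, $J=YZ^\dagger$ satisfies $JZ=Y$ and $\|J\|_\infty\le\sqrt2\,\|Y\|_\infty$.

\emph{(ii)} Suppose $(2s-1)\bar\mu<1$. Then OMP on $\{W^mx_j:0\le m<d,\ j\le N\}$ recovers every combination of $s$ atoms in at most $s$ steps.
\end{corollary}

\begin{proof}
For (i), Gershgorin's theorem gives $Z^\top Z\succeq I/2$. For (ii), the dictionary has coherence $\bar\mu$, and $(2s-1)\bar\mu<1$ is Tropp's condition for exact recovery \cite{Tropp}.
\end{proof}

With the shift of Theorem~\ref{thm:orbit} and bounded $\kappa_r$, part (i) holds up to $s\asymp\sqrt{d/\log(2N)}$, however close the anchors are to one another. Part (ii) concerns the orbit vectors before a readout is applied. It persists under an isometric readout, and we make no claim for general readouts.

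\subsection{Removing the logarithm: the covariance-repair mechanism}
\label{sub:mechanism}

In Subsection~\ref{app:main} we reduce Theorem~\ref{thm:main} to the case
\begin{equation}
\label{eq:standing}
2<q\le4,\qquad d\le M\le d^2,\qquad A_a=A_a^\top\text{ has zero diagonal},\qquad\|A_a\|_q\le d^{1/q}.
\end{equation}
We assume \eqref{eq:standing} for the rest of this section. Put $\beta:=1/2-1/q$, and write $A(z):=\sum_az_aA_a$ for $z\in\R^M$. For $0<\varepsilon\le1$ define
\[
\mathcal T_\varepsilon:=\Bigl\{z\in\R^M:\ |z|_1\le1,\ \|A(z)\|_1\le\frac{\sqrt d}{\varepsilon}\Bigr\},
\qquad
\Phi_\varepsilon(X):=\frac1{\sqrt d}\max_{z\in\mathcal T_\varepsilon}\langle A(z),X\rangle .
\]
The function $\Phi_\varepsilon$ is a seminorm. It vanishes on diagonal matrices and is invariant under transposition. Without the nuclear-norm constraint it would equal $d^{-1/2}\max_a|\langle A_a,X\rangle|$. With the constraint, it controls the error left after a small matrix has been subtracted.

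\begin{lemma}[A small matrix accounts for the large errors]
\label{lem:dual}
Let $\phi=\Phi_\varepsilon(X)$. There is a symmetric matrix $R$ with zero diagonal such that
\[
\|R\|_\infty\le2\phi\varepsilon,
\qquad
\max_a|\langle A_a,X-R\rangle|\le\phi\sqrt d .
\]
\end{lemma}

\begin{proof}
Consider the compact convex set of vectors $(\langle A_a,R\rangle)_a+b$ with $\|R\|_\infty\le\phi\varepsilon$ and $|b|_\infty\le\phi\sqrt d$. Its support function at $z$ is
\[
\phi\varepsilon\|A(z)\|_1+\phi\sqrt d\,|z|_1
\ge\phi\sqrt d\,\max\Bigl\{|z|_1,\frac{\varepsilon\|A(z)\|_1}{\sqrt d}\Bigr\}
\ge\langle A(z),X\rangle .
\]
Hence the set contains $(\langle A_a,X\rangle)_a$. Symmetrize the corresponding $R$ and delete its diagonal. This preserves each $\langle A_a,R\rangle$ and at most doubles $\|R\|_\infty$.
\end{proof}

Small matrices can be realized exactly as correlations of a bounded random vector.

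\begin{lemma}[Prescribed correlations]
\label{lem:sine}
Let $Q$ be symmetric with zero diagonal and $\|Q\|_\infty\le1/4$. There is a centered Gaussian vector $\xi$ with covariance $\Gamma\preceq2I$ such that $h:=(\sin\xi_p)_p$ satisfies $\E h_ph_{p'}=Q_{pp'}$ for all $p\ne p'$.
\end{lemma}

\begin{proof}
Put $\Gamma=I+\operatorname{arsinh}[eQ]$, where the function acts entrywise. The $l$th entrywise power of $Q$ is a principal submatrix of $Q^{\otimes l}$, so its operator norm is at most $4^{-l}$. The Taylor coefficients of $\operatorname{arsinh}$ and $\arcsin$ have the same moduli. Hence $\|\Gamma-I\|_\infty\le\arcsin(e/4)<1$, and $\Gamma$ is a covariance matrix with unit diagonal. For $p\ne p'$,
\[
\E h_ph_{p'}=\tfrac12\E\cos(\xi_p-\xi_{p'})-\tfrac12\E\cos(\xi_p+\xi_{p'})=e^{-1}\sinh\Gamma_{pp'}=Q_{pp'}.\qedhere
\]
\end{proof}

The next estimate is the source of the gain. It has $\log(2M/(\varepsilon d))$ where a union bound would have $\log M$.

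\begin{proposition}[Chaos under a nuclear-norm constraint]
\label{prop:chaos}
Assume \eqref{eq:standing}. Let $P$ be a coordinate projection of rank $\sigma d$, and let $0<\varepsilon\le1$. Then
\[
\E\,\Phi_\varepsilon(Pg'g^\top)\le C\bigl(\sigma^\beta+\varepsilon+d^{-\beta/2}\bigr)\sqrt{\log\frac{2M}{\varepsilon d}} .
\]
\end{proposition}

\begin{proof}[Proof sketch]
Given $g$, we must bound a Gaussian process on $\mathcal T_\varepsilon$ whose metric is at most $|A(z-z')g|_2$. Maurey's argument divides the $\ell_1$ ball into $e^{O(s)}$ cells of diameter about $\sqrt{d/s}$. With this bound alone, every dyadic scale $s\le d$ contributes about $\sqrt d$ to the chaining sum. Interpolating between the nuclear norm and the Schatten $q$-norm makes the Frobenius diameter of the cells of $\mathcal T_\varepsilon$ smaller by a power of $s/d$. We transfer this gain to the random metric by also controlling the fluctuation of the Gram matrix $(\langle A_ag,A_bg\rangle)_{a,b}$ on each cell. The chaining sum is then geometric. The details are in Subsections~\ref{app:entropy} and~\ref{app:chaos}.
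\end{proof}

\subsection{The construction in practice}
\label{sub:practice}

Put $\tau_t:=\delta2^{-t-3}$, and let $T\ge0$ be the least integer with $\tau_{T+1}\le d^{-1/4}$. Draw $v_0$ uniformly from $\{\pm1\}^d$ and set $X_0:=v_0v_0^\top$. For $t=0,1,\dots,T$, perform the following phases.

\paragraph{Phase 1: locating the defect.}
Among the symmetric matrices with zero diagonal and operator norm at most $\tau_{t+1}^2/4$, choose $R_t$ to minimize
\[
\eta_t:=\max_a|\langle A_a,X_t-R_t\rangle| .
\]
This is a semidefinite program. For definiteness, take the minimizer of least Frobenius norm. If $t=T$, stop and return $v_T$.

\paragraph{Phase 2: sampling the correction.}
Write $\tau=\tau_{t+1}$. Draw $h$ as in Lemma~\ref{lem:sine}, with
\[
Q:=-(1-\tau)^2\tau^{-2}R_t .
\]

\paragraph{Phase 3: returning to signs.}
Put $y:=(1-\tau)v_t+\tau h\in[-1,1]^d$. Draw $v_{t+1}\in\{\pm1\}^d$ with conditionally independent coordinates and conditional mean $y$. Set
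\[
X_{t+1}:=v_{t+1}v_{t+1}^\top-(1-\tau)^2\bigl(v_tv_t^\top-R_t\bigr).
\]

\medskip
The procedure solves $O(\log d)$ semidefinite programs. By construction,
\[
v_{t+1}v_{t+1}^\top-R_{t+1}=(1-\tau_{t+1})^2\bigl(v_tv_t^\top-R_t\bigr)+(X_{t+1}-R_{t+1}).
\]
Also $|\langle A_a,R_T\rangle|\le\|A_a\|_1\|R_T\|_\infty\le d\tau_{T+1}^2\le\sqrt d$. Hence, for every outcome,
\begin{equation}
\label{eq:telescope}
\max_a|v_T^\top A_av_T|\le\sqrt d+\sum_{t=0}^T\eta_t .
\end{equation}

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
The choice of $Q$ makes the off-diagonal part of $X_{t+1}$ conditionally centered. Only about $\tau_{t+1}d$ signs change in that round. Gaussian comparison and Proposition~\ref{prop:chaos} then show that $\E\Phi_{\varepsilon_t}(X_t)$ decays geometrically, even when $\varepsilon_t$ is much smaller than $\tau_{t+1}^2$. By Lemma~\ref{lem:dual}, the sum in \eqref{eq:telescope} is $O(\sqrt{dL})$ with probability at least $3/4$.
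\end{proof}

\section{Sharpness}
\label{sec:sharp}

We examine three questions: whether a better signed shift exists, whether the Schatten exponent can be lowered, and whether linear forms can be included.

\paragraph{Fitted and data-independent shifts.}
Theorem~\ref{thm:orbit} has the right order for typical data. When $\log N$ is much smaller than $\log d$, this order can be reached only by using the data.

\begin{theorem}[Optimal coherence for typical anchors]
\label{thm:lower}
Let $2\le N\le d$, and let the anchors be independent and uniform on the unit sphere. With probability tending to one as $d\to\infty$, uniformly in $N$,
\[
c\sqrt{\frac{\log N}{d}}\le\min_{W\ \mathrm{signed}}\mu(W)\le C\sqrt{\frac{\log N}{d}} .
\]
A signed shift chosen independently of the anchors satisfies $\mu(W)\ge c\sqrt{(\log d)/d}$ with probability tending to one.
\end{theorem}

The proof is in Subsection~\ref{app:lower}.

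\paragraph{The Schatten threshold.}
Theorem~\ref{thm:main} is false for $q=2$. Let $l=\lfloor\log_2d\rfloor$, and consider the at most $d$ matrices
\[
\sqrt{d/l}\,\sum_{p=1}^lb_pe_pe_{l+p}^\top,\qquad b\in\{\pm1\}^l .
\]
Each has zero trace and Frobenius norm $\sqrt d$. At every sign vector, one of their quadratic forms equals $\sqrt{dl}$. We do not know whether Theorem~\ref{thm:orbit} holds at the corresponding endpoint $r=4$.

\paragraph{Linear and quadratic forms together.}
In the next statement, each of the two families can be balanced to $O(\sqrt d)$ on its own.

\begin{proposition}[Mixed systems need the logarithm]
\label{prop:mixed}
Let $d$ be a sufficiently large power of $16$. There are at most $d$ vectors $b\in\{\pm1\}^d$ and at most $d$ orthogonal projections $\Pi$ such that every $v\in\{\pm1\}^d$ satisfies
\[
\max\Bigl\{\max_b|\langle b,v\rangle|,\ \max_\Pi|v^\top\Pi v-\tr\Pi|\Bigr\}\ge\tfrac15\sqrt{d\log d}.
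\]
\end{proposition}

The proof is in Subsection~\ref{app:lower}. By Remark~\ref{rem:cases}, these linear forms arise from contractions on $\R^{2d}$ when $d$ of the signs are fixed. So Theorem~\ref{thm:main}, unlike Spencer's theorem, does not survive fixing part of the signs.

\appendix
\section{Proofs}
\label{app}

\subsection{Entropy estimates}
\label{app:entropy}

A norm $\tn{\cdot}$ has type $2$ constant at most $K_0$ if $\E\tn{\sum_i\pm x_i}^2\le K_0^2\sum_i\tn{x_i}^2$ for independent uniform signs. Hilbert spaces, $\ell_4$, and the Schatten classes with $2\le q\le4$ have this property with an absolute constant \cite{TJ}. We use the following result of Maurey and Carl \cite[Proposition 1]{Carl}. If $M$ vectors have norm at most $1$ in such a space and $1\le s\le M$, then their absolutely convex hull is covered by $2^s$ balls of radius $CK_0\sqrt{\log(2M/s)/s}$.

We need a version in which the norms are controlled only on average. Let $B_1^M$ be the unit ball of $\ell_1^M$.

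\begin{lemma}
\label{lem:carl}
Let $\tn{\cdot}$ be a norm on $\R^M$ with type $2$ constant at most $K_0$. Let $\nu\ge1$ and $\Omega:=(M^{-1}\sum_a\tn{e_a}^\nu)^{1/\nu}$. For each integer $1\le s\le M$, the set $B_1^M$ has a partition into at most $11^s$ cells of $\tn{\cdot}$-diameter at most
\[
CK_0\,\Omega\,(M/s)^{1/\nu}\sqrt{\log(2M/s)/s}.
\]
\end{lemma}

\begin{proof}
Order the numbers $n_a=\tn{e_a}$ decreasingly and put $b=\Omega(M/s)^{1/\nu}$. Then $n_a\le\Omega(M/a)^{1/\nu}=b(s/a)^{1/\nu}$. In the coordinates $y_a=n_az_a$, the ball $\{|z|_1\le1\}$ is therefore contained in $E+bB_1^M$, where
\[
E:=\Bigl\{y\in\R^s:\sum_{a\le s}(a/s)^{1/\nu}|y_a|\le b\Bigr\}.
\]
The set $E$ contains $bB_1^s$, and the ratio of their volumes is $(s^s/s!)^{1/\nu}\le e^s$. Take a maximal $2b$-separated subset of $E$ in $\ell_1$. The open balls of radius $b$ around its points are disjoint and lie in $2E$, so it has at most $(2e)^s$ points. Thus $E+bB_1^M$ is covered by $(2e)^s$ translates of $3bB_1^M$. Apply the Maurey--Carl bound to each translate, using the unit vectors $e_a/n_a$. Since $4e<11$, the result follows.
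\end{proof}

From here until the proof of Theorem~\ref{thm:main} we assume \eqref{eq:standing}. For $0<\varepsilon\le1$ write
\[
\Lambda:=\frac{2M}{\varepsilon d}\ge2,\qquad\gamma:=\frac{q-2}{64}.
\]

\begin{lemma}[A power gain in entropy]
\label{lem:entropy}
For each integer $1\le s\le d$ there is a random variable $\rho_s=\rho_s(g)$ with
\[
\sqrt s\,\E\rho_s\le C\Lambda\sqrt d\,(s/d)^\gamma
\]
such that $\mathcal T_\varepsilon$ has a partition, depending on $g$, into at most $11^s$ cells, with $|A(z-z')g|_2\le\rho_s$ whenever $z,z'$ lie in the same cell.
\end{lemma}

\begin{proof}
\textit{Step 1: An auxiliary norm.}
Put $u=d/s\ge1$ and $\lambda=u^{1/8}$. Write $A_a=B_a+F_a$, where $B_a$ retains the eigenvalues of modulus at most $\lambda$. Then
\[
\|B_a\|_\infty\le\lambda,\qquad\|B_a\|_2\le\sqrt d,\qquad\|F_a\|_2^2\le\lambda^{2-q}d .
\]
Define $B(x)$ and $F(x)$ by linearity, as for $A(x)$. Let $\Delta$ be the $M\times M$ matrix with entries
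\[
\Delta_{ab}:=\langle B_ag,B_bg\rangle-\langle B_a,B_b\rangle .
\]
Each entry is a centered Gaussian quadratic form, and $\E\Delta_{ab}^2\le2\|B_aB_b\|_2^2\le2\lambda^2d$. Define a random norm on $\R^M$ by
\[
\tn{x}^2:=|x|_2^2+\frac{\|A(x)\|_q^2}{d^{2/q}}
+\frac{\|F(x)\|_2^2+|F(x)g|_2^2}{\lambda^{2-q}d}
+\frac{|\Delta x|_4^2}{\lambda^2d\sqrt M}.
\]
Each summand satisfies the type $2$ inequality. So, for every $g$, this norm has type $2$ with an absolute constant.

Take $\nu=2/\gamma\ge4$. For Gaussian polynomials of degree at most two, the $L^\nu$ and $L^2$ norms are equivalent. With Minkowski's inequality this gives
\[
(\E|F_ag|_2^\nu)^{1/\nu}\le C\|F_a\|_2,
\qquad
(\E|\Delta e_a|_4^\nu)^{1/\nu}\le\Bigl(\sum_b\|\Delta_{ba}\|_{L^\nu}^4\Bigr)^{1/4}\le CM^{1/4}\lambda\sqrt d .
\]
Hence $\E\tn{e_a}^\nu\le C$ for every $a$, and so $\E\Omega\le C$. Since $\sqrt{\log(2M/s)}\le C(M/s)^{1/\nu}$, Lemma~\ref{lem:carl} partitions $B_1^M$ into at most $11^s$ cells of $\tn{\cdot}$-diameter at most $\omega/\sqrt s$, where
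\begin{equation}
\label{eq:omega}
\omega\ge1,\qquad\E\omega\le C(M/s)^{2/\nu}=C(M/d)^\gamma u^\gamma .
\end{equation}
Intersect these cells with $\mathcal T_\varepsilon$.

\medskip\noindent
\textit{Step 2: The Frobenius diameter.}
Let $x=z-z'$, with $z,z'\in\mathcal T_\varepsilon$ in one cell. Then
\[
|x|_1\le2,\qquad\|A(x)\|_1\le2\sqrt d/\varepsilon,\qquad\tn x\le\omega/\sqrt s .
\]
Define $\theta$ by $\frac12=\theta+\frac{1-\theta}q$, so that $\theta=\frac{q-2}{2(q-1)}$. By H\"older's inequality,
\begin{equation}
\label{eq:frob}
\|A(x)\|_2\le\Bigl(\frac{2\sqrt d}{\varepsilon}\Bigr)^{\theta}\Bigl(\frac{\omega d^{1/q}}{\sqrt s}\Bigr)^{1-\theta}
\le\frac{2\omega}{\varepsilon}\,u^{1/2-\theta/2}.
\end{equation}
The definition of $\tn{\cdot}$ also gives
\begin{equation}
\label{eq:tail}
\max\{\|F(x)\|_2,\,|F(x)g|_2\}\le\omega\sqrt u\,\lambda^{1-q/2}=\omega\,u^{1/2-(q-2)/16}.
\end{equation}

\medskip\noindent
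\textit{Step 3: The diameter in the random metric.}
We have
\[
|x|_{4/3}\le|x|_1^{1/2}|x|_2^{1/2}\le\sqrt{2\omega}\,s^{-1/4},
\qquad
|\Delta x|_4\le\omega\lambda M^{1/4}\sqrt u .
\]
Therefore
\begin{equation}
\label{eq:gram}
|x^\top\Delta x|\le|x|_{4/3}|\Delta x|_4\le\sqrt2\,\omega^2(M/d)^{1/4}u^{7/8}.
\end{equation}
Now $|B(x)g|_2^2=\|B(x)\|_2^2+x^\top\Delta x$ and $B(x)=A(x)-F(x)$, so
\[
|A(x)g|_2\le\|A(x)\|_2+\|F(x)\|_2+|x^\top\Delta x|^{1/2}+|F(x)g|_2 .
\]
Each of $\theta/2$, $(q-2)/16$ and $1/16$ is at least $2\gamma$. By \eqref{eq:frob}--\eqref{eq:gram}, the right side is at most
\[
\rho_s:=6\,\varepsilon^{-1}(M/d)^{1/8}\,\omega\,u^{1/2-2\gamma}.
\]
Finally, \eqref{eq:omega} gives $\E\rho_s\le C\Lambda u^{1/2-\gamma}$, as required.
\end{proof}

\subsection{The chaos estimate}
\label{app:chaos}

We repeatedly use the following bound. If $n$ centered Gaussian variables have variance at most $b^2$, then the expected maximum of their moduli is at most $b\sqrt{2\log(2n)}$. The next lemma is a form of \cite[Proposition 1]{Bellec}.

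\begin{lemma}
\label{lem:local}
Let $y_1,\dots,y_M\in\R^d$ have Euclidean norm at most $H$, let $\mathcal K$ be their absolutely convex hull, and let $1\le s\le M$ be an integer. For $\rho\ge0$,
\[
\E\sup\{\langle g',y\rangle:y\in\mathcal K,\ |y|_2\le\rho\}\le C(\sqrt s\,\rho+H)\sqrt{\log(2M/s)} .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the set of nonzero averages of $s$ vectors from $\{\pm y_a\}$, with repetition. It has at most $\binom{2M+s-1}{s}\le(3eM/s)^s$ elements. Every admissible $y$ is the mean of an average $\bar y$ of $s$ independent samples from $\{\pm y_a\}$, and $\E|\bar y|_2\le\rho+H/\sqrt s$. Hence, for fixed $g'$,
\[
\langle g',y\rangle=\E_{\bar y}\langle g',\bar y\rangle
\le\Bigl(\rho+\frac H{\sqrt s}\Bigr)\max_{y'\in\mathcal Y}\frac{|\langle g',y'\rangle|}{|y'|_2}.
\]
Take the supremum over $y$ and then the expectation.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:chaos}.}
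Put $G_z:=\langle g',PA(z)g\rangle$, so that $\sqrt d\,\Phi_\varepsilon(Pg'g^\top)=\max_{z\in\mathcal T_\varepsilon}G_z$. Let $H:=\max_a|PA_ag|_2$. The matrix $PA_a$ has rank at most $\sigma d$, so
\[
\|PA_a\|_2\le(\sigma d)^\beta\|A_a\|_q\le\sigma^\beta\sqrt d .
\]
The function $g\mapsto|PA_ag|_2$ is $d^{1/q}$-Lipschitz. Gaussian concentration and $M\le d^2$ give
\begin{equation}
\label{eq:H}
\E H\le\sigma^\beta\sqrt d+d^{1/q}\sqrt{2\log M}\le C\sqrt d\,\bigl(\sigma^\beta+d^{-\beta/2}\bigr).
\end{equation}

Suppose first that $d<\Lambda^{2/\gamma}$. Then $\log(2M)\le\log(\Lambda d)\le C\log\Lambda$. The claim follows from \eqref{eq:H} and the bound $\E_{g'}\max_{|z|_1\le1}G_z\le H\sqrt{2\log(2M)}$.

Otherwise, let $s=2^l$ be the largest power of two not exceeding $d\Lambda^{-2/\gamma}$. Then $\log(2M/s)\le C\log\Lambda$, and Lemma~\ref{lem:entropy} gives
\begin{equation}
\label{eq:sum}
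\sum_{i=0}^l2^{i/2}\,\E\rho_{2^i}\le C\Lambda\sqrt d\,(s/d)^\gamma\le\frac{C\sqrt d}{\Lambda}\le C\varepsilon\sqrt d .
\end{equation}
Condition on $g$. Choose a point in each cell of the partition at scale $2^i$, and let $\pi_i(z)$ be the point chosen in the cell of $z$. Write
\[
G_z=G_{\pi_0(z)}+\sum_{i=1}^lG_{\pi_i(z)-\pi_{i-1}(z)}+G_{z-\pi_l(z)} .
\]
For $z\in\mathcal T_\varepsilon$, the segment $[0,z]$ lies in $\mathcal T_\varepsilon$ and is covered by $11$ cells of diameter at most $\rho_1$. Hence $|A(z)g|_2\le11\rho_1$, and the first term has expected supremum at most $C\rho_1$.

The $i$th increment ranges over at most $11^{2^{i+1}}$ Gaussian variables, each with standard deviation at most $\rho_{2^i}+\rho_{2^{i-1}}$. Its expected supremum is at most $C2^{i/2}(\rho_{2^i}+\rho_{2^{i-1}})$.

For the last term, apply Lemma~\ref{lem:local} to the vectors $2PA_ag$, with $\rho=\rho_s$. Altogether,
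\[
\E_{g'}\max_{z\in\mathcal T_\varepsilon}G_z
\le C\sum_{i=0}^l2^{i/2}\rho_{2^i}+C(\sqrt s\,\rho_s+H)\sqrt{\log\Lambda}.
\]
Take the expectation over $g$ and use \eqref{eq:H} and \eqref{eq:sum}.
\hfill$\blacksquare$

\subsection{The quadratic Spencer theorem}
\label{app:main}

For random vectors, write $U\cx V$ if $\E f(U)\le\E f(V)$ for every convex Lipschitz function $f$. We use four facts. In them, $\Phi$ is any of the seminorms $\Phi_\varepsilon$.

\begin{itemize}
\item[(F1)] A centered Gaussian vector with covariance $\preceq b^2I$ is $\cx bg$. A uniform sign vector is $\cx\sqrt{\pi/2}\,g$. Both statements follow from Jensen's inequality: add an independent Gaussian in the first case, and condition on the signs of $g$ in the second.

\item[(F2)] Let $P$ be a random coordinate projection, independent of $g,g'$. Suppose that $U$ is $\mathcal G$-measurable with $U\cx bg$, and that the conditional law of $V$ given $\mathcal G$ is $\cx b'Pg'$. Then
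\[
U+V\cx(b+b')g,\qquad\E\Phi(VU^\top)\le bb'\,\E\Phi(Pg'g^\top).
\]
To see this, first replace $V$ conditionally on $\mathcal G$, and then replace $U$. For the first claim, finish by applying (F1) given $P$.

\item[(F3)] \emph{Decoupling} \cite[Theorem 8.11]{FR}. If $\zeta$ has independent centered coordinates and $\zeta'$ is an independent copy, then $\E\Phi(\zeta\zeta^\top)\le4\E\Phi(\zeta\zeta'^\top)$. This uses that $\Phi$ vanishes on diagonal matrices.

\item[(F4)] \emph{The Maurey--Pisier inequality} \cite[Theorem 2.2]{Pisier}. Let $\xi,\xi'$ be independent copies of a centered Gaussian vector. Let $\Psi$ be a smooth map with bounded derivative into a finite-dimensional space, and let $f$ be convex and Lipschitz. Then
\[
\E f\bigl(\Psi(\xi)-\E\Psi(\xi)\bigr)\le\E f\bigl(\tfrac\pi2D\Psi(\xi)\xi'\bigr).
\]
\end{itemize}

\begin{lemma}[The error created in one round]
\label{lem:round}
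In the procedure of Subsection~\ref{sub:practice}, for $1\le t\le T$ and $0<\varepsilon\le\tau_t$,
\[
\E\Phi_\varepsilon(X_t)\le Ct\,\tau_t^\beta\sqrt{\log\frac{2M}{\varepsilon d}} .
\]
\end{lemma}

\begin{proof}
We also prove by induction that $v_t\cx(5t+2)g$. For $t=0$ this follows from (F1). Let $t\ge1$, and write $v=v_{t-1}$, $\tau=\tau_t$, $b=5t-3$ and $\Phi=\Phi_\varepsilon$. Thus $v\cx bg$. Let $\mathcal F$ be the history up to the choice of $R_{t-1}$. Let $Q,\xi,h,y$ be the objects used to produce $v_t$, and put $\zeta:=v_t-y$.

\medskip\noindent
\textit{Step 1: The correction.}
Condition on $\mathcal F$, and let $\xi'$ be an independent copy of $\xi$. Given $\xi$, the vector $h':=(\xi'_p\cos\xi_p)_p$ is centered Gaussian with covariance $\preceq2I$. Since $\E h=0$, (F4) and (F1) give
\begin{equation}
\label{eq:h}
h\cx\frac\pi{\sqrt2}\,g .
\end{equation}
Apply (F4) also to $\Psi(\xi)=hh^\top$, whose derivative in the direction $\xi'$ is $h'h^\top+hh'^\top$. The matrix $\E hh^\top-Q$ is diagonal. By (F2) and \eqref{eq:h},
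\begin{equation}
\label{eq:hh}
\E\Phi(hh^\top-Q)\le\pi\,\E\Phi(h'h^\top)\le\pi^2\,\E\Phi(g'g^\top).
\end{equation}
Both estimates hold for every value of the history. In particular, (F2) gives $y\cx(b+2)g$ unconditionally.

\medskip\noindent
\textit{Step 2: The rounding.}
Condition on $\mathcal F$ and $\xi$, and let $v_t'$ be an independent copy of $v_t$. By Jensen's inequality, $\zeta\cx v_t-v_t'$. The coordinates of $v_t-v_t'$ are independent and symmetric, with values in $\{0,\pm2\}$. Since $|y_p|\ge1-2\tau$, the $p$th coordinate is nonzero with probability
\[
(1-y_p^2)/2\le1-|y_p|\le2\tau .
\]
Raising these probabilities to $2\tau$, one coordinate at a time, can only increase the expectation of a convex function. Let $P$ retain each coordinate independently with probability $2\tau$. By (F1), conditionally,
\begin{equation}
\label{eq:zeta}
\zeta\cx\sqrt{2\pi}\,Pg'\cx\sqrt{2\pi}\,g' .
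\end{equation}
Now (F2) gives $v_t=y+\zeta\cx(b+5)g$, which closes the induction.

\medskip\noindent
\textit{Step 3: Expansion.}
We have $X_t=v_tv_t^\top-(1-\tau)^2vv^\top-\tau^2Q$, and therefore
\[
X_t=\tau(1-\tau)(hv^\top+vh^\top)+\tau^2(hh^\top-Q)+(\zeta y^\top+y\zeta^\top)+\zeta\zeta^\top .
\]
Bound the first term by (F2) and \eqref{eq:h}, the second by \eqref{eq:hh}, and the third by (F2) and \eqref{eq:zeta}. For the fourth, condition as in Step 2 and apply (F3), followed by (F2) and \eqref{eq:zeta}. This yields
\[
\E\Phi(X_t)\le Cb\,\bigl[\tau\,\E\Phi(g'g^\top)+\E\Phi(Pg'g^\top)\bigr].
\]
Apply Proposition~\ref{prop:chaos} to the identity and, conditionally, to $P$. By concavity, $\E(\operatorname{rank}P/d)^\beta\le(2\tau)^\beta$. The minimality of $T$ gives $\tau>d^{-1/4}$, so $d^{-\beta/2}\le\tau^\beta$. Since also $\varepsilon\le\tau\le\tau^\beta$, the lemma follows.
\end{proof}

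\paragraph{Proof of Theorem~\ref{thm:main}.}
\textit{Step 1: Reductions.}
For a uniform sign vector $v$, the Hanson--Wright inequality \cite{RV} states that
\[
\Pr\{|v^\top Av-\tr A|>u\}\le2\exp\Bigl(-c\min\Bigl\{\frac{u^2}{\|A\|_2^2},\frac u{\|A\|_\infty}\Bigr\}\Bigr).
\]
Here $\|A_a\|_2\le\sqrt d$ and $\|A_a\|_\infty\le d^{1/q}$. If $L\ge\log d$, then $\log(4M)\le3L$. A union bound then shows that at least half of all sign vectors satisfy \eqref{eq:main}, and we are done.

So assume $L<\log d$, which implies $M\le d^2$. We prove the bound $C\sqrt{dL}$. The quantity $d^{-1/q}\|A\|_q$ is nondecreasing in $q$, so we may replace $q$ by $\min\{q,4\}$. Let $A_a^\circ$ be the symmetric part of $A_a$ with its diagonal deleted. Then $\|A_a^\circ\|_q\le2\|A_a\|_q$, and $v^\top A_av-\tr A_a=v^\top A_a^\circ v$ for sign vectors. Replacing $A_a$ by $A_a^\circ/2$, we may assume \eqref{eq:standing}.

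\medskip\noindent
\textit{Step 2: The total error.}
Run the procedure of Subsection~\ref{sub:practice}. Let $K\ge2$ be a constant to be chosen, and put
\[
\varepsilon_t:=\frac{\tau_{t+1}^2}{8K\sqrt L}\le\tau_t,\qquad\phi_t:=\Phi_{\varepsilon_t}(X_t).
\]
Since $L\ge\log2$ and $\log(2M/(\delta^2d))\le2L$,
\[
\log\frac{2M}{\varepsilon_td}\le2L+\log\bigl(8K\sqrt L\,4^{t+4}\bigr)\le C(t+1)L\log K .
\]
By (F1)--(F3) and Proposition~\ref{prop:chaos},
\[
\E\phi_0\le2\pi\,\E\Phi_{\varepsilon_0}(g'g^\top)\le C\sqrt{L\log K}.
\]
Together with Lemma~\ref{lem:round}, this gives
\[
\E\sum_{t=0}^T\phi_t\le C\sqrt{L\log K}\,\sum_{t\ge0}(t+1)^{3/2}2^{-\beta t}\le C_1\sqrt{L\log K},
\]
where $C_1$ depends only on $q$. Choose $K$ so that $C_1\sqrt{\log K}\le K/4$. By Markov's inequality, $\sum_t\phi_t\le K\sqrt L$ with probability at least $3/4$.

On this event, $2\phi_t\varepsilon_t\le\tau_{t+1}^2/4$ for every $t$. The matrix that Lemma~\ref{lem:dual} provides for $X_t$ is therefore admissible in Phase 1, and so $\eta_t\le\phi_t\sqrt d$. By \eqref{eq:telescope},
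\[
\max_a|v_T^\top A_av_T|\le(1+K\sqrt L)\sqrt d\le C\sqrt{dL}.
\]

\medskip\noindent
\textit{Step 3: The number of changes.}
When $v_t$ is drawn, coordinate $p$ changes with conditional probability $\tau_t(1-v_{t-1}(p)h_p)/2\le\tau_t$. The expected total number of changes is at most $d\sum_{t\ge1}\tau_t=\delta d/8$. So $v_T$ differs from $v_0$ in at most $\delta d$ coordinates with probability at least $7/8$. Both events hold with probability greater than $1/2$. Since $v_0$ is uniform, the theorem follows.
\hfill$\blacksquare$

\subsection{Lower bounds}
\label{app:lower}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Write $x_j=g_j/|g_j|_2$ with independent standard Gaussian vectors $g_j$. Let $\mathcal E$ be the event that
\[
\sqrt d/2\le|g_j|_2\le2\sqrt d,\qquad|g_j|_8\le3d^{1/8}\qquad\text{for all }j .
\]
Both norms are $1$-Lipschitz, and $\E|g_j|_8\le(105d)^{1/8}\le2d^{1/8}$. Gaussian concentration and $N\le d$ give $\Pr\mathcal E\to1$. On $\mathcal E$ we have $\kappa_8\le6$, so Theorem~\ref{thm:orbit} gives the upper bound.

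For the lower bounds we claim that, for each fixed signed shift $W$ and each $u>0$,
\begin{equation}
\label{eq:smallball}
\Pr\bigl(\mathcal E\cap\{\mu(W)\le u/\sqrt d\}\bigr)\le\exp\bigl(-cNd\,e^{-10u^2}\bigr).
\end{equation}
Condition on $x_1$ and put $y_m=W^mx_1$ for $1\le m\le d-1$. We may assume $|\langle y_m,y_{m'}\rangle|\le u/\sqrt d$ for $m\ne m'$, since otherwise the event fails. Then $\Sigma:=\sum_my_my_m^\top$ satisfies $\|\Sigma\|_2^2\le(d-1)(1+u^2)$.

Choose a maximal sequence $y_{m_1},\dots,y_{m_l}$ in which each vector has distance at least $1/\sqrt2$ from the span of its predecessors. Let $\Pi$ project onto the span of this sequence. By maximality, $|\Pi y_m|_2^2\ge1/2$ for every $m$. Hence
\[
\frac{d-1}2\le\langle\Pi,\Sigma\rangle\le\sqrt{l(d-1)(1+u^2)},
\qquad\text{so}\qquad
l\ge\frac{d-1}{4(1+u^2)} .
\]
The event in \eqref{eq:smallball} forces $|\langle y_{m_i},g_j\rangle|\le2u$ for all $i\le l$ and $j\ge2$. Reveal these $(N-1)l$ variables in order. Given its predecessors, each is Gaussian with variance at least $1/2$. It therefore lies in $[-2u,2u]$ with conditional probability at most $1-ce^{-9u^2}$. Multiplying these bounds and using $1+u^2\le e^{u^2}$ proves \eqref{eq:smallball}.

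Take $u^2=(\log d)/20$. The right side of \eqref{eq:smallball} tends to zero, which proves the statement about data-independent shifts.

Next take $u^2=(\log N)/20$. If $N$ exceeds an absolute constant $N_0$, the right side of \eqref{eq:smallball} is at most $e^{-d}$. A union bound over the $2^d$ signed shifts then proves the lower bound.

For $2\le N\le N_0$ we use Welch's argument. The Gram matrix of the $2d$ unit vectors $W^mx_1,W^mx_2$ has trace $2d$ and rank at most $d$. Its squared Frobenius norm is therefore at least $4d$, and so
\[
4d\le2d+2d\langle x_1,x_2\rangle^2+4d(d-1)\mu(W)^2 .
\]
With probability tending to one, $\langle x_1,x_2\rangle^2\le1/2$. Then $\mu(W)\ge1/(2\sqrt d)$ for every signed $W$.
\hfill$\blacksquare$

\paragraph{Proof of Proposition~\ref{prop:mixed}.}
Divide the coordinates into $n=d^{3/4}$ blocks of equal size, and let $f_1,\dots,f_n$ be their indicators, normalized in $\ell_2$. As projections, take the matrices $f_if_i^\top$ and their sum.

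Suppose that $|v^\top\Pi v-\tr\Pi|\le\sqrt{d\log d}$ for all of these, and put $z=(\langle f_i,v\rangle)_{i\le n}$. For large $d$,
\[
|z|_2^2\ge n/2,\qquad|z|_\infty^2\le2\sqrt{d\log d},\qquad\frac{|z|_\infty}{|z|_2}\le2d^{-1/8}(\log d)^{1/4}.
\]
A standard normal variable exceeds $\frac13\sqrt{\log d}$ with probability $d^{-1/18+o(1)}$. By the Berry--Esseen theorem, whose error here is $O(|z|_\infty/|z|_2)$, a uniform $\chi\in\{\pm1\}^n$ satisfies
\begin{equation}
\label{eq:hit}
\langle\chi,z\rangle\ge\tfrac13\sqrt{\log d}\,|z|_2
\end{equation}
with probability at least $d^{-1/10}$.

There are at most $(d+1)^n$ possible vectors $z$, and $(d+1)^n\exp(-d^{9/10})<1$ for large $d$. So some family of $d$ sign vectors $\chi$ contains a solution of \eqref{eq:hit} for every such $z$. Extend each $\chi$ to a vector $b\in\{\pm1\}^d$ that is constant on blocks. For the appropriate $b$,
\[
\langle b,v\rangle=\sqrt{d/n}\,\langle\chi,z\rangle\ge\frac{\sqrt{d\log d}}{3\sqrt2}\ge\tfrac15\sqrt{d\log d}.
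\]
\hfill$\blacksquare$

\end{document}
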